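\documentclass[10pt,fleqn]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mH}{\mathbb{H}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bq}{\begin{equation}}
\newcommand{\eq}{\end{equation}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf Passive continuation of port-Hamiltonian\\ DAE systems through a singular time}
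\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smoothly time-varying maximally monotone structure may impose algebraic constraints at a single instant. The associated port-Hamiltonian differential-algebraic equation (DAE) then leaves open how the state continues. For a constant positive definite Hamiltonian and one transversal crossing of $2p$ constraints, we determine all transitions that arise as weak limits when time-invariant passive parasitic elements tend to zero. They are exactly the real contractions $S$ with $\rank(S-e^{-i\pi K})=p$, where $K$ is the residue of the system matrix. They correspond one-to-one to the maximally monotone structures on $p$ complex ports, and the identity is never among them. For two constraints the only lossless transitions are reflections, and vanishing series resistors cause an energy loss for which we give the sharp lower bound.
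\end{abstract}

\section{Introduction}
Port-Hamiltonian models separate the storage of energy from its routing and dissipation. In the linear case, routing and dissipation can be described together by one subspace of flows and efforts, a maximally monotone structure \cite{GHR,SM}. Van der Schaft and Mehrmann \cite{SM} proved that every such subspace is composed of a Dirac structure and a resistive structure. Their proof identifies the algebraic constraints imposed by the subspace and attaches a Lagrange multiplier to each.

The number of these constraints does not depend continuously on the subspace. A modulated gyrator whose gyration resistance changes sign is a smooth curve of Dirac structures, but for one instant it short-circuits both ports. If the ports are connected to charged capacitors, the state turns infinitely often as this instant approaches, and the equations do not say what happens afterwards. In a physical device the outcome is decided by small elements that were left out of the model. This raises the question studied here: \emph{which continuations can such passive parasitic elements produce, and does a Dirac structure remain lossless in the limit?}

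Time-varying port-Hamiltonian DAE systems were treated in \cite{BMXZ}, where the regularization procedure relies on constant rank hypotheses; state-dependent structures are treated in \cite{MS}. Singular points of general linear DAE systems are analyzed in \cite{IM,MR}, and state jumps caused by ideal switches in passive networks in \cite{FCGIV}. The closest results known to us come from physics and concern particular regularizations. Vanishing absorption at a plasma resonance leaves a finite loss \cite{DIW}. The Landau--Zener formula \cite{Z} and its extension by Demkov and Osherov \cite{DO} give the amplitude that survives a level crossing, and \cite{SLC} gives exact constraints on minors of the scattering matrix of any finite Hermitian system that is linear in time.

The present paper allows arbitrary time-invariant passive parasitics: of any order, lossy or lossless, reciprocal or not. For a constant positive definite Hamiltonian and a single transversal singular time, Theorem \ref{thm:main} describes the set of all limits. Besides the energy inequality, every limit obeys a rank condition that does not depend on the parasitics. The reason is that a time-invariant passive network absorbs energy at positive and at negative frequencies separately. Conversely, every transition satisfying these two conditions is obtained from finite-dimensional networks. For the gyrator the limits form a closed disc, with the Landau--Zener formula at its center.

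\medskip\noindent
{\bf Notation} Real subspaces and maps are complexified without change of notation. We write $|\cdot|$ for the Euclidean norm, $^*$ for the conjugate transpose, and $z^K=e^{K\log z}$ with the principal logarithm. Signals are transformed and paired by
\[
\hat x(\omega)=\int_\mR e^{-(1+i\omega)t}x(t)\,dt,\qquad
\langle x,y\rangle=\int_\mR e^{-2t}x^*y\,dt=\frac1{2\pi}\int_\mR\hat x^*\hat y\,d\omega .
\]
The weighted Sobolev space $\mH^m$ has the norm $\|x\|_m^2=\frac1{2\pi}\int(1+\omega^2)^m|\hat x|^2d\omega$, and $\|\cdot\|=\|\cdot\|_0$. For a transfer function $Y$, the operator $Y(\partial)$ multiplies $\hat x(\omega)$ by $Y(1+i\omega)$. In particular $\partial=d/dt$.

\section{Port-Hamiltonian DAE systems defined by time-varying maximally monotone structures}
In this section we describe the solutions near a singular time. A subspace $\M\subset\mR^n\times\mR^n$ is a \emph{maximally monotone structure} if $\dim\M=n$ and $e^\top f\ge0$ for all $(f,e)\in\M$. It is a \emph{Dirac structure} if moreover $e^\top f=0$ on $\M$. By \cite[Lemma 3.6]{SM}, the spaces
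\[
\F_0=\{f\mid(f,0)\in\M\},\qquad \E_1=\{e\mid (f,e)\in\M\mbox{ for some }f\}
\]
satisfy $\F_0=\E_1^\perp$. Thus $\dim\F_0$ is the number of algebraic constraints.

Let the Lagrange structure describing energy storage be the graph of a constant matrix $Q=Q^\top>0$, and choose coordinates with $Q=I$. A smooth ($C^\infty$) curve $\M(t)$ of maximally monotone structures and an external flow $u$ define the system
\bq\label{sys}
(u(t)-\dot x(t),\,x(t))\in\M(t),
\eq
with Hamiltonian $\frac12|x|^2$. Since $|e+f|^2-|e-f|^2=4e^\top f$, there is a smooth family of real contractions $C(t)$ such that
\bq\label{scat}
\M(t)=\{(f,e)\mid e-f=C(t)(e+f)\}.
\eq
With $G=\frac12(I+C)$ the relation reads $e=G(e+f)$. Hence $\ker G(t)=\F_0(t)$ and $\im G(t)=\E_1(t)$. From now on $\F_0,\E_1$ denote these spaces at $t=0$, and $\Pi$ is the orthogonal projection onto $\F_0$.

\begin{definition}
The time $t$ is \emph{singular} if $\F_0(t)\neq0$. The singular time $0$ is \emph{transversal} if the map $A:=\Pi\dot G(0)|_{\F_0}:\F_0\to\F_0$ is invertible.
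\end{definition}

For any smooth curve $(f(t),e(t))\in\M(t)$ with $e(0)=0$ we have $Af(0)=\Pi\dot e(0)$. So $A$ is the speed at which the constraints are crossed, in analogy with the crossing form of a curve of Lagrangian subspaces \cite{RS}. The following is assumed throughout the paper.

\begin{assumption}\label{ass}
The only singular time is $t=0$, and it is transversal. Furthermore, $\dot C$ has compact support.
\end{assumption}

The last requirement merely freezes $\M(t)$ outside the time interval of interest.

\begin{lemma}\label{lem:normal}
The map $A$ is skew-symmetric, so that $\dim\F_0=2p$ is even. Let $K$ be the skew-symmetric matrix equal to $-A^{-1}$ on $\F_0$ and to $0$ on $\E_1$. For $t\ne0$ the structure $\M(t)$ is given by $f=M(t)e$, where
\[
M(t)=-K/t+M_0(t)
\]
and $M_0$ is smooth on $\mR$. Moreover, there is a smooth real invertible $\Psi(t)$ with
\bq\label{psi}
\Psi(0)=I,\qquad \dot\Psi=-M\Psi-\Psi K/t\quad(t\neq0).
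\eq
\end{lemma}
\begin{proof}
For real $v\in\F_0$ the function $v^\top G(t)v$ is nonnegative and vanishes at $0$. Hence $v^\top Av=0$. Since $G(0)\Pi=0$, we can write $G(t)=\widetilde G(t)(t\Pi+I-\Pi)$ with $\widetilde G$ smooth. With respect to $\F_0\oplus\E_1$, the matrix $\widetilde G(0)$ is block lower triangular with the invertible diagonal blocks $A$ and $G(0)|_{\E_1}$. Thus $\Pi\widetilde G(0)^{-1}=-K$, which gives the formula for $M=G^{-1}-I$.

Because $r^K$ is orthogonal for $r>0$, Picard iteration gives a continuous solution of the Volterra equation
\[
\Psi(t)=I-tF(t),\qquad F(t)=\int_0^1r^{-K}M_0(rt)\Psi(rt)r^K\,dr .
\]
Differentiating $|t|^{-K}\Psi(t)|t|^K$ yields \eqref{psi}, that is, $\dot\Psi=FK-KF-M_0\Psi$. The right-hand side is $C^j$ on $\mR$ whenever $\Psi$ is, so $\Psi$ is smooth. Finally, $\Psi(t)|t|^K$ solves $\dot x=-Mx$ on each half-line and is invertible near $0$, hence everywhere.
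\end{proof}

An \emph{input} is a smooth $\mC^n$-valued function $u$ with compact support in $\mR\setminus\{0\}$. A \emph{piecewise solution} is a function $x$ that satisfies \eqref{sys} for $t\ne0$ and vanishes for large negative $t$. Near $0$ it has the form
\bq\label{pm}
x(t)=\Psi(t)|t|^Kx^\pm\qquad(\pm t>0).
\eq
The energies just before and just after the singular time are $\frac12|x^-|^2$ and $\frac12|x^+|^2$. The input determines $x^-$, and every $x^-\in\mC^n$ occurs, as is seen by multiplying \eqref{pm} with a cutoff function. Given a real matrix $S$, called a \emph{transition}, the \emph{$S$-solution} is the piecewise solution with $x^+=Sx^-$.

\begin{lemma}\label{lem:dist}
Let $u$ be an input, and let the distribution $x$ vanish for large negative $t$ and satisfy $x=G(x+u-\dot x)$. Then $x$ is a locally bounded function, and it is a piecewise solution with $x^+-x^-\in\F_0$.
\end{lemma}
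\begin{proof}
For $t\ne0$ the equation is an ordinary differential equation. Near $0$ we multiply it by the smooth matrix $tG^{-1}$ and find that $X=\Psi^{-1}x$ satisfies $t\dot X=KX$. The bounded function $|t|^Kx^\pm$ also satisfies this equation as a distribution, since its product with $t$ is Lipschitz. The difference is a finite sum $\sum c_j\delta^{(j)}$ with $(K+(j+1)I)c_j=0$. It vanishes because the eigenvalues of $K$ are imaginary.

The matrix $(I-\Pi)G^{-1}$ is smooth as well, and multiplication by it shows that $(I-\Pi)\dot x$ is bounded near $0$. Hence the one-sided limits $(I-\Pi)x^\pm$ of $(I-\Pi)x$ agree.
\end{proof}

\begin{remark}
Singular times cannot in general be removed by lossless perturbations. A Dirac structure near $\M(0)$ is the graph of a skew-symmetric map $(\Pi f,(I-\Pi)e)\mapsto(\Pi e,(I-\Pi)f)$, and its number of constraints is the nullity of the block $N:\F_0\to\F_0$. Along a curve of Dirac structures $N(t)=tA+O(t^2)$. For odd $p$ the Pfaffian of $N$ changes sign, so every nearby curve of Dirac structures has a singular time. The condition $N=0$ has codimension $p(2p-1)$, which makes $p=1$ the generic case.
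\end{remark}

\section{Transitions defined by passive regularizations}
Seen from the ports of $\M(t)$, the energy storage has the transfer function $sI$ from efforts to flows. Parasitic elements change this function slightly. Recall that $Y$ is \emph{positive real} if it is analytic for $\re s>0$, real for real $s$, and $Y(s)+Y(s)^*\ge0$.

\begin{definition}\label{def:reg}
A \emph{passive regularization} is a sequence of positive real $n\times n$ functions $Y_k$, with $Y_k(s)\to sI$ locally uniformly in $\re s>0$, such that for every input $u$ the system
\bq\label{reg}
(f_k(t),e_k(t))\in\M(t)\ \mbox{ a.e.},\qquad f_k+Y_k(\partial)e_k=u
\eq
has a solution $f_k,e_k\in\mH^0$ that vanishes before the support of $u$. It \emph{selects} the transition $S$ if, for every input, $e_k$ converges to the $S$-solution in the sense of distributions.
\end{definition}

We shall see that the solution of \eqref{reg} is unique for large $k$.

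\begin{remark}\label{rem:exist}
Existence is automatic if $Z=Y_k^{-1}$ is bounded and $Z+Z^*\ge\delta I>0$ on $\re s\ge1$. Indeed, in terms of $b=e_k+f_k$, the system \eqref{reg} reads
\[
b=(I+Z)^{-1}(Z-I)\,Cb+2(I+Z)^{-1}Zu,\qquad Z=Z(\partial),
\]
and the right-hand side is a causal strict contraction on $\mH^0$.
\end{remark}

The selected transitions will be described in terms of
\[
H:=iK,\qquad E:=e^{-\pi H},\qquad q(v):=|v|^2-|Ev|^2\quad(v\in\F_0).
\]
Both matrices are Hermitian, with $\bar H=-H$ and $\bar E=E^{-1}$. The Hermitian form $q$ on the complexified space $\F_0$ has signature $(p,p)$. We write $H^{-1}$ for the inverse of $H$ on $\F_0$, extended by zero on $\E_1$.

Call a complex subspace $\V\subset\F_0$ \emph{admissible} if $\dim\V=p$ and $q\ge0$ on $\V$. In suitable coordinates $(f_c,e_c)\in\mC^p\times\mC^p$ we have $q=\re e_c^*f_c$. So the admissible subspaces are the maximally monotone structures on $p$ complex ports. As in \eqref{scat}, they are parametrized by the complex $p\times p$ contractions.

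\begin{proposition}\label{prop:alg}
If $\V$ is admissible, then $\mC^n=\V\oplus\bar\V\oplus\E_1$, and
\bq\label{SV}
S_\V(v+w+x_1):=Ev+E^{-1}w+x_1\qquad(v\in\V,\ w\in\bar\V,\ x_1\in\E_1)
\eq
defines a real matrix. The map $\V\mapsto S_\V$ is a bijection from the admissible subspaces onto the real contractions $S$ with $\rank(S-E)=p$. The matrix $S_\V$ is orthogonal if and only if $q=0$ on $\V$.
\end{proposition}
\begin{proof}
For real $v\in\F_0\setminus\{0\}$ we have $q(v)=v^\top(I-\cosh2\pi H)v<0$. Since $\V\cap\bar\V$ is spanned by real vectors, it is zero. So $S_\V$ is well defined, and it commutes with conjugation. From $(Ev)^*E^{-1}w=v^*w$ we obtain, for $x=v+w+x_1$,
\[
|x|^2-|S_\V x|^2=q(v)+q(\bar w).
\]
This proves that $S_\V$ is a contraction, and also the last assertion. As $E-E^{-1}$ is invertible on $\F_0$, we have $\ker(S_\V-E)=\V\oplus\E_1$. This gives the rank condition and injectivity.

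Conversely, let $S$ be a real contraction with $\rank(S-E)=p$. By conjugation $\rank(S-E^{-1})=p$. The two kernels meet in a space of dimension at least $n-2p$ that is contained in $\ker(E-E^{-1})=\E_1$, and therefore equals $\E_1$. Hence $\ker(S-E)=\V\oplus\E_1$ with $\V\subset\F_0$ of dimension $p$. On $\V$ we have $|Ev|=|Sv|\le|v|$. So $\V$ is admissible and $S=S_\V$.
\end{proof}

Next we show that limits exist.

\begin{lemma}\label{lem:compact}
Every passive regularization has a subsequence along which, for every input $u$,
\[
e_k\to x\ \mbox{ weakly in }\mH^{-1},\qquad f_k\to u-\dot x\ \mbox{ weakly in }\mH^{-3}.
\]
Here $x$ is a piecewise solution with $x^+-x^-\in\F_0$. The map $u\mapsto x$ is linear and commutes with conjugation.
\end{lemma}
\begin{proof}
If a scalar function $g$ is analytic with $\re g\ge0$ in $\re s>0$, then Harnack's inequality and the Herglotz formula give
\[
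\re g(1+i\omega)\ge\frac{\re g(1)}{4+\omega^2},\qquad |g(1+i\omega)|\le2(4+\omega^2)|g(1)| .
\]
Apply this to $g=\xi^*Y_k\xi$, $\xi\in\mC^n$, and use $Y_k(1)\to I$ and $\re\langle e_k,f_k\rangle\ge0$. For large $k$, with $c>0$ independent of $k$ and $u$,
\[
c\|e_k\|_{-1}^2\le\re\langle e_k,Y_k(\partial)e_k\rangle\le\re\langle e_k,u\rangle\le\|e_k\|_{-1}\|u\|_1,
\qquad c\|Y_k(\partial)e_k\|_{-3}\le\|e_k\|_{-1}.
\]
Thus the solution is unique. The maps $u\mapsto(f_k,e_k)$ are therefore linear and commute with conjugation, and they are uniformly bounded from the norm $\|\cdot\|_1$ to $\mH^{-3}\times\mH^{-1}$. By separability a subsequence converges weakly for all $u$, say to $(f,x)$. Testing against signals whose transform has compact support gives $f=u-\dot x$. The relation $e_k=G(e_k+f_k)$ passes to the limit, and Lemma \ref{lem:dist} applies.
\end{proof}

For a limit $x$ there are unique $v,w\in\F_0$ and $x_1\in\E_1$ such that
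\bq\label{vw}
x^-=v+w+x_1,\qquad x^+=Ev+E^{-1}w+x_1 .
\eq
The vectors $v$ and $w$ are the positive and the negative frequency part of the singularity. To make this precise, put
\[
\varphi_\eps(t):=(\eps-it)^Ke^{-\pi H/2}\qquad(\eps\ge0).
\]
These functions are uniformly bounded, and $\varphi_0(t)$ equals $|t|^K$ for $t<0$ and $|t|^KE$ for $t>0$. Euler's integral for the Gamma function gives
\bq\label{euler}
\dot\varphi_\eps(t)=\frac1{2\pi}\int_0^\infty e^{i\omega t}e^{-\eps\omega}\omega^{-K}\Theta\,d\omega,
\qquad\Theta:=-2\pi H\,\Gamma(I-K)^{-1}e^{-\pi H/2},
\eq
for $\eps=0$ in the sense of tempered distributions. The matrix $\Theta$ is invertible on $\F_0$. The identity $|\Gamma(1+ih)|^2=\pi h/\sinh\pi h$, applied to the eigenvalues $h$ of $H$, shows that
\bq\label{theta}
(\Theta v)^*H^{-1}\Theta v=2\pi q(v)\qquad(v\in\F_0).
\eq

The energy lost in \eqref{vw} is $\frac12(q(v)+q(\bar w))$. The key fact is that each of the two terms is nonnegative on its own. The proof combines frequency multipliers, as used for time-invariant uncertainty in robust control \cite{MeR}, with a commutator argument of the kind used at radial points in scattering theory \cite[Appendix E]{DZ}.

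\begin{lemma}\label{lem:key}
For every limit $x$ in Lemma \ref{lem:compact}, the vector $v$ in \eqref{vw} satisfies $q(v)\ge0$.
\end{lemma}
\begin{proof}
\emph{Step 1: the energy balance at high positive frequencies.}
Let $\chi$ be a smooth real function equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $\rho\ge1$ let $\chi_\rho(\omega)=\chi(\omega/\rho)$, and use the same symbol for the operator that multiplies transforms by this function. Put $T=\chi_\rho C-C\chi_\rho$ and $b_k=e_k+f_k$, so that $Cb_k=e_k-f_k$. Since $C(t)$ is a contraction,
\[
4\re\langle\chi_\rho e_k,\chi_\rho f_k\rangle
\ge\|C\chi_\rho b_k\|^2-\|\chi_\rho Cb_k\|^2
\ge-2\re\langle\chi_\rho Cb_k,Tb_k\rangle .
\]
Since $Y_k$ is positive real and $Y_k(\partial)$ commutes with $\chi_\rho$, the left-hand side is at most $4\re\langle\chi_\rho e_k,\chi_\rho u\rangle$.

Let $D(\xi)=\int e^{-i\xi t}\dot C(t)\,dt$, a Schwartz function. The convolution theorem gives
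\bq\label{comm}
\widehat{Tb}(\omega)=\frac1{2\pi i}\int_\mR\int_0^1\chi_\rho'(\omega-r\xi)\,D(\xi)\,\hat b(\omega-\xi)\,dr\,d\xi .
\eq
The kernel vanishes for $|\omega|>2\rho+|\xi|$, so it is a Schwartz function of $(\omega,\xi)$. Hence $T:\mH^{-3}\to\mH^3$ is compact, and we may let $k\to\infty$ for fixed $\rho$. With $b=x+u-\dot x$ and $Cb=x-u+\dot x$ this yields
\bq\label{flux}
\re\langle\chi_\rho Cb,Tb\rangle\ge-2\re\langle\chi_\rho x,\chi_\rho u\rangle .
\eq
The right-hand side tends to $0$ as $\rho\to\infty$. It remains to show that the left-hand side tends to $q(v)$.

\emph{Step 2: the transform of $b$.}
Near $0$ we have $x=\Psi X$ with $X=\varphi_0v+\bar\varphi_0w+x_1$. Because $t\dot X=KX$, the distribution
\[
e^{-t}\dot x-\dot X=e^{-t}\dot\Psi X+t^{-1}(e^{-t}\Psi-I)KX
\]
is bounded near $0$. Away from $0$ the function $e^{-t}\dot x$ is integrable, since $|x|$ is nonincreasing and $M$ is constant for large $t$. Also $\dot\varphi_0-\dot\varphi_1=O(t^{-2})$ at infinity. Therefore
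\[
e^{-t}\dot x-\frac{d}{dt}\big[(\varphi_0-\varphi_1)v+(\bar\varphi_0-\bar\varphi_1)w\big]\in L^1(\mR).
\]
By \eqref{euler}, the term with $w$ contains only negative frequencies. Put $y(\omega)=\omega^{-K}\Theta v\in\F_0$. The Riemann--Lebesgue lemma now shows that $\hat b$ and $\widehat{Cb}$ are bounded and that
\bq\label{asym}
\hat b(\omega)=-y(\omega)+o(1),\qquad\widehat{Cb}(\omega)=y(\omega)+o(1)\qquad(\omega\to+\infty).
\eq
In particular $\hat b(\omega-\xi)-\hat b(\omega)\to0$ as $\omega\to+\infty$, for each fixed $\xi$.

\emph{Step 3: the limit $\rho\to\infty$.}
Substitute $\omega=\rho\eta$ in \eqref{comm} and use $\int D\,d\xi=2\pi\dot C(0)$. The $L^1$ norm of $\widehat{Tb}+i\chi_\rho'\dot C(0)\hat b$ is then at most
\[
\frac1{2\pi}\int_\mR|D(\xi)|\int_0^1\int_\mR
\big|\chi'(\eta-r\xi/\rho)\hat b(\rho\eta-\xi)-\chi'(\eta)\hat b(\rho\eta)\big|\,d\eta\,dr\,d\xi .
\]
The inner integral is uniformly bounded and tends to $0$ for fixed $r,\xi$. So the whole expression tends to $0$. Together with \eqref{asym} this gives
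\[
\langle\chi_\rho Cb,Tb\rangle=\frac1{2\pi}\int_0^\infty\chi_\rho\chi_\rho'\;y^*\,i\dot C(0)\,y\,d\omega+o(1).
\]
On $\F_0$ we have $i\Pi\dot C(0)=2iA=2H^{-1}$. Hence $y^*i\dot C(0)y=4\pi q(v)$ by \eqref{theta}. Since $\int\chi_\rho\chi_\rho'\,d\omega=\frac12$, the limit is $q(v)$.
\end{proof}

\begin{proposition}\label{prop:nec}
Every passive regularization has a subsequence that selects $S_\V$ for some admissible $\V$.
\end{proposition}
\begin{proof}
Take the subsequence of Lemma \ref{lem:compact}. As $u$ ranges over all inputs, the vectors $v$ in \eqref{vw} form a subspace $\V$. By Lemma \ref{lem:key}, $q\ge0$ on $\V$, so $\dim\V\le p$. Conjugating $u$ replaces $(v,w)$ by $(\bar w,\bar v)$, so the vectors $w$ form $\bar\V$. Since $x^-$ is arbitrary, $\V+\bar\V=\F_0$. Thus $\dim\V=p$, and \eqref{vw} says that $x^+=S_\V x^-$.
\end{proof}

For the converse we construct a small series impedance that moves time to $t+i\eps$ on $\V$ and to $t-i\eps$ on $\bar\V$.

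\begin{proposition}\label{prop:suff}
For every admissible $\V$, the transition $S_\V$ is selected by a passive regularization for which all $Y_k^{-1}$ are rational and proper.
\end{proposition}
\begin{proof}
\emph{Step 1: a self-similar impedance.}
Let $a=\Theta v$ with $v\in\V$, and let $y=r^{-K}e^{\beta H}a$ with $r>0$, $\beta\ge0$. By \eqref{theta},
\bq\label{pos}
y^*H^{-1}y=2\pi q(v)+a^*H^{-1}(e^{2\beta H}-I)a\ge0,
\eq
with strict inequality if $\beta>0$ and $v\neq0$. Conjugation of $y$ reverses the sign of $y^*H^{-1}y$. So this form is positive definite on $\U:=e^{\pi H/2}\Theta\V$ and negative definite on $\bar\U$, whence $\F_0=\U\oplus\bar\U$. Let $\Sigma$ equal $I$ on $\U$, $-I$ on $\bar\U$, and $0$ on $\E_1$, and define
\bq\label{W}
W(s):=H^{-1}s^{-K}\Sigma s^K\qquad(\re s\ge0,\ s\ne0).
\eq
This function is bounded and satisfies $W'(s)=O(1/|s|)$. It is real for real $s$, because $H^{-1}$ and $\Sigma$ are both purely imaginary.

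For $s=re^{i\alpha}$ with $|\alpha|\le\pi/2$ we have $s^{-K}\U=r^{-K}e^{(\pi/2-\alpha)H}\Theta\V$. By \eqref{pos} the form is nonnegative on $s^{-K}\U$, and by conjugation it is nonpositive on $s^{-K}\bar\U$. If $y_1,y_2$ are the components of $y\in\mC^n$ in these two spaces, then
\[
\re y^*W(s)y=\re\,(y_1+y_2)^*H^{-1}(y_1-y_2)=y_1^*H^{-1}y_1-y_2^*H^{-1}y_2\ge0 .
\]
Thus $W$ is positive real. The choice $\alpha=\pi/2$ shows moreover that
\bq\label{interp}
W(i\omega)=H^{-1}\quad\mbox{on }\ \omega^{-K}\Theta\V\qquad(\omega>0).
\eq

\emph{Step 2: rational approximation.}
For $0<\eps\le1$ put $g_\eps=e^t\dot\varphi_\eps$. By \eqref{euler}, $\hat g_\eps(\omega)$ equals $e^{-\eps\omega}\omega^{-K}\Theta$ for $\omega>0$ and $0$ for $\omega<0$. In particular $\|g_\eps v\|=O(\eps^{-1/2})$. Since $W(1+i\omega)-W(i\omega)$ is square integrable, \eqref{interp} gives $\|(W(\partial)-H^{-1})g_\eps v\|=O(1)$ for $v\in\V$.

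Regard $W$ as a function of $\zeta=(1-s)/(1+s)$ in the unit disc. Its Fej\'er means are real polynomials in $\zeta$ that converge pointwise to $W$. They are averages of rotated copies of $W$, so they are positive real and obey the same bound. By dominated convergence we can choose a Fej\'er mean $W_\eps$ for each $\eps$ so that
\bq\label{Weps}
\|(W_\eps(\partial)-H^{-1})g_\eps v\|=O(1)\qquad(v\in\V,\ \eps\to0).
\eq
Define
\[
Z_\eps(s):=s^{-1}I+\eps W_\eps(s)+\eps^{3/2}I .
\]
By Remark \ref{rem:exist}, the functions $Y=Z_\eps^{-1}$ form a passive regularization along any sequence $\eps\to0$.

\emph{Step 3: an approximate solution.}
Fix $v\in\V$ and a smooth function $\theta$ with compact support that equals $1$ near $0$. Then $x=\theta\Psi\varphi_0v$ is a piecewise solution for the input $u=\dot\theta\Psi\varphi_0v$, with $x^-=v$ and $x^+=Ev$. Put $\eta_\eps=(\varphi_\eps+\eps H^{-1}\dot\varphi_\eps)v$ and
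\bq\label{approx}
x^\circ=\theta\Psi\varphi_\eps v,\qquad e^\circ=\theta\Psi\eta_\eps,\qquad f^\circ=-\theta(\Psi\dot\varphi_\eps v+\dot\Psi\eta_\eps).
\eq
From $(t+i\eps)\dot\varphi_\eps=K\varphi_\eps$ we get $t\dot\varphi_\eps v=K\eta_\eps$. By \eqref{psi} this means $f^\circ=Me^\circ$, so $(f^\circ,e^\circ)\in\M(t)$. Furthermore $\|e^\circ-x\|\to0$, and
\[
u-f^\circ=\dot x^\circ+r_1,\qquad
r_1=\dot\theta\Psi(\varphi_0-\varphi_\eps)v+\eps\theta\dot\Psi H^{-1}\dot\varphi_\eps v,\qquad\|r_1\|=O(\eps^{1/2}).
\]
The function $(e^{-t}\theta\Psi-I)\dot\varphi_\eps$ is $O(1/(1+|t|))$, uniformly in $\eps$. Hence
\[
\|u-f^\circ-g_\eps v\|=O(1),\qquad\|e^\circ-x^\circ-\eps H^{-1}g_\eps v\|=O(\eps).
\]
Combined with \eqref{Weps}, these estimates give
\bq\label{res}
Z_\eps(\partial)(u-f^\circ)=e^\circ+\partial^{-1}r_1+r_2,\qquad\|r_2\|=O(\eps).
\eq

\emph{Step 4: the error.}
Let $(f_\eps,e_\eps)$ be the exact solution, so that $e_\eps=Z_\eps(\partial)(u-f_\eps)$. Put $d=f^\circ-f_\eps$ and $z=\partial^{-1}d$. By \eqref{res},
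\bq\label{err}
e_\eps-e^\circ=z+(\eps W_\eps(\partial)+\eps^{3/2})d+\partial^{-1}r_1+r_2 .
\eq
Monotonicity of $\M(t)$ gives $\re\langle e_\eps-e^\circ,d\rangle\le0$. Since $\re\langle z,d\rangle=\|z\|^2$ and $|\langle\partial^{-1}r_1,d\rangle|\le\|r_1\|\|z\|$, it follows that
\[
\|z\|^2+\eps^{3/2}\|d\|^2\le\|r_1\|\|z\|+\|r_2\|\|d\| .
\]
Hence $\|z\|^2+\eps^{3/2}\|d\|^2\le\|r_1\|^2+\eps^{-3/2}\|r_2\|^2=O(\eps^{1/2})$. Thus $\|z\|\to0$ and $\eps\|d\|\to0$, and \eqref{err} shows that $\|e_\eps-x\|\to0$.

By Proposition \ref{prop:nec}, a subsequence selects some $S_{\V'}$. We have just shown that $S_{\V'}v=Ev$ for all $v\in\V$. Therefore $\V'=\V$.
\end{proof}

Propositions \ref{prop:alg}, \ref{prop:nec} and \ref{prop:suff} together prove our main result.

\begin{theorem}\label{thm:main}
Consider the system \eqref{sys} under Assumption \ref{ass}, with $K$ and $p$ as in Lemma \ref{lem:normal}. Every passive regularization has a subsequence that selects a transition. For a real $n\times n$ matrix $S$ the following are equivalent.
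\begin{enumerate}
\item[(a)] $S$ is selected by a passive regularization.
\item[(b)] $S$ is selected by a passive regularization with all $Y_k^{-1}$ rational and proper.
\item[(c)] $S^\top S\le I$ and $\rank(S-e^{-i\pi K})=p$.
\item[(d)] $S=S_\V$ for a unique admissible subspace $\V$.
\end{enumerate}
\end{theorem}

A proper rational positive real matrix is the transfer function of a finite-dimensional port-Hamiltonian system; see e.g. \cite{SJ}. So by (b) all these transitions are limits of finite-dimensional port-Hamiltonian models.

\begin{remark}
The rank condition does not follow from the DAE and the energy inequality. The pair $(f^\circ,e^\circ)$ in \eqref{approx} lies in $\M(t)$ for every $v\in\F_0$. Letting $\eps\to0$, taking conjugates, and adding the smooth solutions $\Psi x_1$ with $x_1\in\E_1$, we see that every piecewise solution with $x^+-x^-\in\F_0$ is a distributional solution. So every real contraction of $\F_0$ is compatible with both. These contractions depend on $4p^2$ real parameters, whereas the selected transitions depend on $2p^2$.
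\end{remark}

\section{Coordinate representations and energy loss}
Assumption \ref{ass} remains in force. For two constraints the rank condition reduces to symmetry and one scalar equation.

\begin{corollary}\label{cor:two}
Let $p=1$, and let $\pm ih$ with $h>0$ be the nonzero eigenvalues of $K$. A real matrix $S$ is selected by a passive regularization if and only if it is the identity on $\E_1$ and restricts to a symmetric map of the plane $\F_0$ whose eigenvalues $\sigma_1,\sigma_2\in[-1,1]$ satisfy
\bq\label{law}
(\sigma_1+\sigma_2)\cosh\pi h=1+\sigma_1\sigma_2 .
\eq
The orthogonal ones among these maps of $\F_0$ are exactly the reflections.
\end{corollary}
\begin{proof}
By \eqref{SV} we may restrict to $\F_0$. As $E$ is not real, the rank condition means $\det(S-E)=0$. We have $\det E=1$ and $E^{-1}=(\cosh\pi h)I+ih^{-1}(\sinh\pi h)K$, so
\[
\det(S-E)=\det S+1-\cosh\pi h\,\tr S-ih^{-1}\sinh\pi h\,\tr(SK).
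\]
The imaginary part vanishes if and only if $S$ is symmetric, and the real part gives \eqref{law}. For $\sigma_1,\sigma_2\in\{1,-1\}$, equation \eqref{law} holds only when the signs are opposite.
\end{proof}

\begin{corollary}\label{cor:lossless}
No passive regularization selects $S=I$. For every $p$ some orthogonal transitions are selected, and all of them have determinant $(-1)^p$.
\end{corollary}
\begin{proof}
The first assertion follows from $\rank(I-E)=2p$. Split $\F_0$ into $p$ orthogonal $K$-invariant planes and take a reflection in each. By the computation in the previous proof, the resulting transition satisfies (c), and its determinant is $(-1)^p$. The admissible subspaces on which $q$ vanishes are parametrized by the unitary $p\times p$ matrices. They form a connected set, on which $\det S_\V=\pm1$ is continuous.
\end{proof}

For odd $p$, a lossless passage therefore reverses orientation. Series parasitics without energy storage cannot achieve this.

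\begin{corollary}\label{cor:static}
Let $Y_k^{-1}=s^{-1}I+B_k$ with real matrices $B_k\to0$ and $B_k+B_k^\top>0$. If this regularization selects $S$, then $\det S\ge0$. In particular, $S$ is not orthogonal if $p$ is odd. If $p=1$, then, with $\sigma_2\le\sigma_1$,
\bq\label{bounds}
0\le\sigma_2\le e^{-\pi h}\le\sigma_1\le\frac1{\cosh\pi h},
\eq
so at least the fraction $\tanh^2\pi h$ of the energy $\frac12|\Pi x^-|^2$ is lost.
\end{corollary}
\begin{proof}
Put $x_k=\partial^{-1}(u-f_k)$. Then $e_k=x_k+B_k\dot x_k$, and by Lemma \ref{lem:compact} $x_k$ converges to the $S$-solution as a distribution. Where $u=0$, we have
\[
(G+(I-G)B_k)\dot x_k=-(I-G)x_k .
\]
The matrix on the left is invertible for all $t$, since $(-j,B_kj)\in\M(t)$ implies $j=0$. So the state transition matrix $\Phi_k$ from $t=-1$ to $t=1$ has positive determinant. Away from $0$ the coefficients of this differential equation converge locally uniformly to those of $\dot x=-Mx$. Distributional convergence of $x_k$ therefore implies pointwise convergence there. Using inputs supported in $t<-1$, we obtain $\Phi_k\to\Psi(1)S\Psi(-1)^{-1}$. Since $\det\Psi>0$, this gives $\det S\ge0$.

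For $p=1$, the inequality $\sigma_1\sigma_2\ge0$ and \eqref{law} force $\sigma_1,\sigma_2\ge0$. With $c=\cosh\pi h$, equation \eqref{law} reads $\sigma_1=(1-c\sigma_2)/(c-\sigma_2)$. This function of $\sigma_2\in[0,1]$ is decreasing, equals $1/c$ at $0$, and has the fixed point $e^{-\pi h}$. This proves \eqref{bounds}.
\end{proof}

\subsection{The modulated gyrator}
Let $n=2$, and consider the Dirac structures
\[
\M(t)=\{(f,e)\mid\gamma(t)f=-Ke\},\qquad K=\begin{bmatrix}0&h\\-h&0\end{bmatrix}.
\]
Here $\gamma$ is smooth, equals $t$ near $0$, has no other zeros, and $\dot\gamma$ has compact support. The system \eqref{sys} describes two unit capacitors coupled by a gyrator, and $\det\Psi=1$.

First take series resistors $B_k=\eps_k\diag(\kappa,\kappa^{-1})$, with $\kappa>0$ and $\eps_k\downarrow0$. For $u=0$ we have $\dot x_k=-(B_k-\gamma K^{-1})^{-1}x_k$, and Liouville's formula gives
\[
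\sigma_1\sigma_2=\lim_{k\to\infty}\exp\Big(-\int_{-1}^1\frac{\eps_k(\kappa+\kappa^{-1})}{\eps_k^2+\gamma(t)^2/h^2}\,dt\Big)=e^{-\pi h(\kappa+\kappa^{-1})}.
\]
Together with \eqref{law} this determines $\sigma_1$ and $\sigma_2$. So the limit depends on the ratio of the two vanishing resistances. The cases $\kappa=1$ and $\kappa\to\infty$ show that all bounds in \eqref{bounds} are sharp.

Next take any passive regularization with scalar $Y_k=y_kI$. It commutes with rotations, so every transition selected by a subsequence does too. By Corollary \ref{cor:two}, the whole sequence then selects
\[
S=e^{-\pi h}I .
\]
For series inductors, $y_k^{-1}=s^{-1}+\eps_ks$, the system \eqref{reg} is a lossless ordinary differential equation, and this is the Landau--Zener formula \cite{Z}. The choice $y_k=(2/\tau_k)\tanh(\tau_ks/2)$ with $\tau_k\downarrow0$ is covered by Remark \ref{rem:exist}. It is the implicit midpoint rule, run on all shifts of a grid with step $\tau_k$. Once the input has ceased, this rule conserves the energy on each grid, while its weak limit retains only the fraction $e^{-2\pi h}$.

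\begin{remark}
Time invariance of the parasitics cannot be dropped from Theorem \ref{thm:main}. Give the gyrator the series resistance $\eps I$ for $|t|\le\eps^2$ and none at other times. The state transition matrix over $[-\eps^2,\eps^2]$ is then $I+O(\eps)$, so the limit is $S=I$.
\end{remark}

\section{Conclusions}
For a constant positive definite Hamiltonian, a single transversal singular time with $2p$ constraints acts as $p$ additional complex ports. In the limit, time-invariant passive parasitics terminate these ports by a maximally monotone structure, and every such termination occurs. A model that passes through such a time is thus complete only when this termination is specified, and it may dissipate energy even though its resistive structure is trivial. We have not treated nontransversal singular times, or several singular times between which the parasitic elements can carry energy.

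\end{document}
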